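\documentclass[11pt]{article}
\usepackage[a4paper, total={7in, 9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newcommand{\R}{{\mathbb R}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\inner}[2]{\langle #1, #2 \rangle}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Beyond linear rates: Superlinear convergence at the function value end of the extended speed restart}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The extended speed restart interpolates between the speed restart ($\lambda=0$) and the function value restart ($\lambda=1$), and its observed linear rate improves with $\lambda$. We ask whether the convergence ever becomes faster than linear. Within this family, that can only happen for $\lambda=1$ and without Hessian damping. We show that it does happen: on ill-conditioned smooth strongly convex functions in the plane, the values decay at least like $e^{-ct^2}$ from every initial point, with an explicit and sharp $c$. On generic quadratics in any dimension, using each restarting time $m$ times gives doubly exponential convergence for large $m$. For a narrow spectrum with $d$ distinct eigenvalues, this occurs exactly when $2m>d$. Finally, a scheme that records and replays restarting times converges superlinearly on every smooth strongly convex function.
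\end{abstract}

\section{Introduction}

The equation
\begin{equation}\label{AVD}\tag{AVD}
\ddot x(t)+\frac{\alpha}{t}\dot x(t)+\nabla\phi(x(t))=0
\end{equation}
is a continuous-time model of Nesterov's accelerated gradient method \cite{SBC}. Its solutions oscillate, and even on strongly convex quadratics the values decay only polynomially. The usual remedy is to restart, that is, to reset the velocity and the clock. Restarting when the speed stops increasing gives linear convergence under strong convexity \cite{SBC}. This remains true \cite{MP} for the system with Hessian-driven damping of \cite{APR},
\begin{equation}\label{DIN}\tag{DIN-AVD}
\ddot x(t)+\frac{\alpha}{t}\dot x(t)+\beta\nabla^2\phi(x(t))\dot x(t)+\nabla\phi(x(t))=0 .
\end{equation}
One may also wait until the function values stop decreasing \cite{OC}. For \eqref{AVD} with $\alpha=3$, this rule converges linearly on quadratics \cite{BCLShen}, but there is a strongly convex function in the plane, built from an isotropic quadratic, on which it may never be triggered \cite{BCLSun}.

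Maul\'en, Guo and Peypouquet \cite{MGP} connect the two rules through a parameter $\lambda\in[0,1]$, and prove linear convergence for $\beta>0$ and $\lambda\le\frac1{2\alpha}$. In their experiments they fit the function values by a multiple of $e^{-Bt}$, and find that $B$ increases with $\lambda$. This suggests a question: \emph{does $B$ stay bounded as the restart is delayed, or can a restarted trajectory converge faster than every exponential?}

In one dimension, the function value restart stops at the minimizer, as was observed for the undamped dynamics in \cite{SC}. With two different curvatures one would expect a linear rate. Indeed, every arc ends where the gradient is orthogonal to the motion, as in steepest descent with exact line search, which settles into a zigzag \cite{Akaike}. This expectation turns out to be wrong.

\begin{example}\label{ex}
Let $\phi(x)=\frac12(x_1^2+100x_2^2)$, $\alpha=3$ and $\beta=0$, and start anywhere off the axes. As $\lambda\uparrow1$, the exponent $B$ grows like $\ln\frac1{1-\lambda}$. For $\lambda=1$, the restarted trajectory satisfies $\ln\phi(\bm x(t))\sim-ct^2$, with $c\approx0.48$.
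\end{example}

We prove this decay for general objectives in the plane, and then study what survives in higher dimension. To our knowledge, the best rates previously proved for restarts of \eqref{AVD} in the presence of several curvatures are linear. The closest precedents concern gradient methods on quadratics. The method of Barzilai and Borwein \cite{BB} is superlinear in the plane. The idea of using a step length several times comes from gradient methods with retards \cite{FMMR}, and the threshold $2m>d$ was proposed for cyclic steepest descent by Dai and Fletcher \cite{DF}, on the basis of a simplified model and experiments. We establish it for restarts through a Jacobian identity: in logarithmic coordinates, the restart map expands volume by a factor larger than $2m-1$, for every $\alpha$.

Section \ref{s:sol} describes the solutions near the minimizer. Section \ref{s:schemes} defines the schemes and states the results. The plane is treated in Section \ref{s:plane}, quadratics in any dimension in Section \ref{s:vol}, and general objectives in Section \ref{s:gen}. Section \ref{s:conc} lists what remains open.

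\section{The solutions of \eqref{AVD} near the minimizer}\label{s:sol}

We fix $\alpha>0$ and a $\mu$-strongly convex function $\phi\in\mathcal C^2(\R^n)$ with $L$-Lipschitz gradient, normalized so that $\min\phi=\phi(0)=0$. We take $\beta=0$ unless stated otherwise. Let $A=\nabla^2\phi(0)$. Some statements require that, for some $\vartheta>0$,
\begin{equation}\label{H}\tag{H}
\norm{\nabla^2\phi(x)-A}=O(\norm x^\vartheta)\qquad\text{as }x\to0 .
\end{equation}
The positive constants $c,C$ may change from line to line.

Let $x_z$ be the solution with $x_z(0)=z$ and $\dot x_z(0)=0$. The energy $W=\phi(x_z)+\frac12\norm{\dot x_z}^2$ satisfies $\dot W=-\frac\alpha t\norm{\dot x_z}^2$, so $\phi(x_z(t))\le\phi(z)$ for all $t$. For $z\neq0$, the \emph{function value restarting time} is
$$T(z)=\inf\Big\{t>0:\ \frac d{dt}\phi(x_z(t))\ge0\Big\}.$$
We begin with a simple version of the short time estimates in \cite{SBC,MGP}.

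\begin{lemma}\label{L:short}
Let $h=1/(2\sqrt L)$. For $t\in(0,h]$, the vectors $\nabla\phi(x_z(t))$ and $-(\alpha+1)\dot x_z(t)/t$ lie within $\frac17\norm{\nabla\phi(z)}$ of $\nabla\phi(z)$. Consequently $T(z)>h$, and $\phi(x_z(h))\le Q_0\,\phi(z)$ with $Q_0<1$ independent of $z$.
\end{lemma}

\begin{proof}
Since $t^\alpha\dot x_z(t)=-\int_0^ts^\alpha\nabla\phi(x_z(s))\,ds$, the second vector is an average of the first. The maximal deviation $M$ of the first therefore satisfies $M\le\frac12Lh^2(\norm{\nabla\phi(z)}+M)$, which gives the bound. It follows that $\inner{\nabla\phi(x_z)}{\dot x_z}<0$ on $(0,h]$, and that
$\phi(z)-\phi(x_z(h))\ge\frac12\norm{\dot x_z(h)}^2\ge c\norm{\nabla\phi(z)}^2\ge2c\mu\,\phi(z)$.
\end{proof}

Put $\nu=\frac{\alpha-1}2$. The solution of $u''+\frac\alpha su'+u=0$ with $u(0)=1$ and $u'(0)=0$ is $u(s)=\Gamma(\nu+1)(2/s)^\nu J_\nu(s)$. We use the following facts from \cite[Chapters VII and XV]{Watson}. If $j_{\nu,k}$ are the positive zeros of $J_\nu$, then
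\begin{equation}\label{prod}
u(s)=\prod_{k\ge1}\Big(1-\frac{s^2}{j_{\nu,k}^2}\Big),\qquad
u'(s)=-\frac s{\alpha+1}\prod_{k\ge1}\Big(1-\frac{s^2}{j_{\nu+1,k}^2}\Big).
\end{equation}
The zeros of $u$ and $u'$ are simple and interlace. We write $j<\sigma$ for the first positive zeros of $u$ and $u'$, and set $p=-uu'$. Then $p>0$ on $(0,j)$, $p<0$ on $(j,\sigma)$, and $s^\alpha p(s)=C\sin(2s-\frac{\alpha\pi}2)+o(1)$ as $s\to\infty$. Moreover, $u^2+u'^2$ is strictly decreasing, so $|u|\le1$.

Let $\omega_1^2<\dots<\omega_d^2$ be the distinct eigenvalues of $A$, with spectral projections $P_i$. We refer to the index $i$ as a \emph{mode}, and set
$$u_i(t)=u(\omega_it),\qquad \tau_i=\frac j{\omega_i},\qquad U(t)=\sum_iu_i(t)P_i,\qquad e_i(z)=\frac12\omega_i^2\norm{P_iz}^2 .$$
For the quadratic $\frac12\inner{Ax}x$, the solution starting from $z$ is $U(t)z$, and its value is
$$E_z(t)=\sum_ie_i(z)\,u_i(t)^2 .$$
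A time $T>0$ is \emph{admissible} for $z$ if $E_z'\le0$ on $[0,T]$ and $E_z'(T)=0$. The deviation from the quadratic is measured by $\delta(z)=\sup\{\norm{\nabla^2\phi(x)-A}:\phi(x)\le\phi(z)\}$.

\begin{lemma}\label{L:lin}
There is $K>\tau_1$ with the following properties.
\begin{itemize}
\item[i)] $\norm{x_z-Uz}+\|\dot x_z-\dot Uz\|\le C\delta(z)\norm z$ on $[0,K]$, and $T(z)\le K$ if $\delta(z)$ is small.
\item[ii)] If $z_k\to0$, $z_k/\norm{z_k}\to\hat z$ and $T(z_k)\to\hat T$, then $\hat T$ is admissible for $\hat z$.
\item[iii)] If $\norm{z-P_iz}\le\eps\norm z$, with $\eps$ and $\delta(z)$ small, then
$$|T(z)-\tau_i|\le C(\eps+\delta(z)),\qquad \norm{x_z(T(z))}\le C(\eps+\delta(z))\norm z .$$
\item[iv)] If the eigenvalues of $A$ are simple, then $T(z)<\infty$ for every $z\ne0$.
\end{itemize}
\end{lemma}

For quadratics and $\alpha=3$, the bound on $T$ in i) is due to \cite{BCLShen}.

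\begin{proof}
Up to $o(1)$, the function $t^\alpha E_z'(t)$ is a nonzero trigonometric polynomial with mean zero, so it takes positive values. By compactness, there is $K$ such that $\max_{[0,K]}E_z'\ge c\norm z^2$ for all $z$. The difference $\xi=x_z-Uz$ has zero initial data and satisfies
$$\Big\|\ddot\xi+\frac\alpha t\dot\xi+A\xi\Big\|=\norm{Ax_z-\nabla\phi(x_z)}\le C\delta(z)\norm z .$$
The right-hand side bounds the growth rate of $(\|\dot\xi\|^2+\inner{A\xi}\xi)^{1/2}$. This gives the estimate in i), and hence
\begin{equation}\label{der}
\frac d{dt}\phi(x_z(t))=E_z'(t)+O(\delta(z)\norm z^2)\qquad\text{on }[0,K].
\end{equation}
The rest of i) follows, and so does ii), because $T>h$. In iii), the right-hand side of \eqref{der} is $2E_z(0)\,[u_i\dot u_i+O(\eps+\delta(z))]$. The function $u_i\dot u_i$ is negative on $[h,\tau_i)$ and has a simple zero at $\tau_i$. This gives the first bound, and the second follows from i).

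For iv), suppose that $T(z)=\infty$. The values along \eqref{AVD} converge to the minimum for every $\alpha>0$ \cite{SBC,ACR}, so $x_z(t)\to0$. The functions $s\mapsto x_z(k+s)/\norm{(x_z(k),\dot x_z(k))}$ solve linear equations whose coefficients converge uniformly to those of $\ddot y+Ay=0$. A subsequence converges locally uniformly to a nonzero solution $y$ for which $\inner{Ay}y$ is nonincreasing on $[0,\infty)$. Since the eigenvalues are simple, $\inner{Ay}y=\sum_ic_i\cos^2(\omega_is+\varsigma_i)$ is almost periodic and not constant. This is a contradiction.
\end{proof}

\section{Restarting schemes}\label{s:schemes}

An \emph{arc} of duration $t$ from $z$ is the restriction of $x_z$ to $[0,t]$. A \emph{restarted trajectory} $\bm x$ is a concatenation of arcs, each starting at the endpoint of the previous one. If an arc ends at $0$, the trajectory stays there and all our upper bounds hold trivially, so we disregard this case when proving them.

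\subsection{The extended speed restart}

For \eqref{DIN}, with $\beta\ge0$ and $\lambda\in[0,1]$, the restarting time of \cite{MGP} is
$$T^\lambda(z)=\inf\{t>0:\varphi_{z,\lambda}(t)\le0\},\qquad
\varphi_{z,\lambda}=\frac12\frac d{dt}\norm{\dot x_z}^2+\lambda\frac\alpha t\norm{\dot x_z}^2 .$$
We have $T^\lambda\ge T^0$, and $T^0$ has a positive lower bound independent of $z$ \cite[Corollary 1]{MGP}. The equation gives
\begin{equation}\label{id}
-\varphi_{z,\lambda}=\frac d{dt}\phi(x_z)+\frac{\alpha(1-\lambda)}t\norm{\dot x_z}^2+\beta\inner{\nabla^2\phi(x_z)\dot x_z}{\dot x_z},
\end{equation}
so $(\beta,\lambda)=(0,1)$ is the function value restart. No other member of the family is superlinear.

\begin{proposition}\label{P:lin}
If $(\beta,\lambda)\ne(0,1)$, there is $B$ such that every restarted trajectory satisfies $\phi(\bm x(t))\ge e^{-Bt}\phi(\bm x(0))$. For $\beta=0$, one can take $B=C\big(1+\ln\frac1{1-\lambda}\big)$, with $C$ independent of $\lambda$.
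\end{proposition}

\begin{proof}
It suffices to consider one arc. Put $g(t)=\alpha(1-\lambda)/t+\beta\mu$. Before the restart, \eqref{id} yields
$$g(t)\norm{\dot x_z}\le\norm{\nabla\phi(x_z)}\le\sqrt{2L\phi(x_z)} .$$
If $\beta>0$, this gives $-\frac d{dt}\phi(x_z)\le\frac{2L}{\beta\mu}\phi(x_z)$. If $\beta=0$, Lemma \ref{L:short} gives $-\frac d{dt}\phi(x_z)\le C\phi(x_z)$ on $[0,h]$. For $t\ge h$, we combine $\dot W\ge-2\alpha W/t$ with $W\le(1+L/g^2)\phi(x_z)$, and obtain $\phi(x_z(t))\ge c(1-\lambda)^2t^{-2\alpha-2}\phi(z)\ge e^{-Bt}\phi(z)$.
\end{proof}

For $n=d=2$, set
$$r=\frac{\omega_2}{\omega_1},\qquad \Theta=\frac{|u'(rj)\,u'(j/r)|}{u'(j)^2}.$$

\begin{theorem}\label{T:plane}
For every $\alpha>0$ there is $r_0$, with $r_0=10$ for $\alpha=3$, such that the following holds. Let $n=2$ and $r\ge r_0$. Then $\Theta<1$, and the function value restart from any $z_0$, with restart points $z_k$, has these properties.
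\begin{itemize}
\item[i)] The durations of the arcs are bounded, and $\phi(z_{k+1})=o(\phi(z_k))$.
\item[ii)] Under \eqref{H},
$$\limsup_{t\to\infty}\frac{\ln\phi(\bm x(t))}{t^2}\le-\frac{2\ln(1/\Theta)}{(\tau_1+\tau_2)^2}.$$
\item[iii)] If $\phi$ is quadratic, $p(rj)\neq0$, and $z_0\ne0$ is not an eigenvector, then the limit in ii) exists and equality holds.
\end{itemize}
For any $r>1$ with $\Theta<1$, statements i) and ii) hold for all small $z_0$ whose direction is close to that of an eigenvector. If $\alpha=3$, then $\Theta<1$ for all $r>1$.
\end{theorem}

In Example \ref{ex}, we have $\Theta\approx0.0143$ and $\tau_1+\tau_2\approx4.215$. The logarithm in Proposition \ref{P:lin} also has the right order:

\begin{corollary}\label{C:log}
Let $n=2$ and $\beta=0$, and let $\phi$ be quadratic, with $r\ge r_0$ and $p(rj)\ne0$. There is $c>0$ such that, for all $\lambda<1$ close to $1$ and every initial point,
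$$\limsup_{t\to\infty}\frac{\ln\phi(\bm x(t))}t\le-c\ln\frac1{1-\lambda}.$$
\end{corollary}

\subsection{Reusing the restarting time}

In the \emph{$m$-fold function value restart}, stage $k$ starts at $z_k$, consists of $m$ consecutive arcs of duration $T(z_k)$, and ends at $z_{k+1}$. Thus only the first arc of each stage is monitored, and $m=1$ is the usual rule.

For a quadratic $\phi$, let $\bar T=\sup_zT(z)\in[\tau_1,K]$. Let $Z$ be the set of positive zeros of $u_1\cdots u_d$, and let $N$ be the number of its points in $(0,\bar T)$. We call $\phi$ \emph{nonresonant} if no two of the functions $u_i\dot u_i$ have a common zero in $(0,\bar T]$. This can fail only if some ratio $\omega_i/\omega_l$ lies in a fixed countable set.

We call the spectrum \emph{narrow} if $\omega_d/\omega_1<\sigma/j$. In that case $E_z'(\tau_1)\ge0$ for all $z$, and $\tau_i$ is the only zero of $u_i\dot u_i$ in $(0,\tau_1]$. Hence $\bar T=\tau_1$, $\phi$ is nonresonant, and $N=d-1$.

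\begin{theorem}\label{T:quad}
Let $\phi$ be a nonresonant quadratic with $d\ge2$ distinct eigenvalues. For almost every $z_0$, the $m$-fold function value restart has these properties.
\begin{itemize}
\item[i)] If $2m-1>N$ and $1<\gamma<\big(\frac{2m-1}N\big)^{1/(d-1)}$, then $\phi(z_k)\le\exp(-\gamma^k)$ for all large $k$.
\item[ii)] If $2m=d$, then $\ln(1/\phi(z_k))=O(k^3)$.
\item[iii)] If $2m<d$, then $\ln(1/\phi(z_k))=O(k^2)$, and $\phi(z_{k+1})/\phi(z_k)$ does not tend to $0$.
\end{itemize}
In particular, for a narrow spectrum, the convergence is doubly exponential if and only if $2m>d$.
\end{theorem}

Each stage lasts between $mh$ and $m\bar T$, so $k$ is comparable to the elapsed time. Theorem \ref{T:plane} is the critical case $2m=d=2$. By iii), its first conclusion fails when there are three distinct eigenvalues.

To cover all objectives and initial points, we record several durations before reusing them. Fix an integer $a\ge1$ and put $b_k=k^a$. Stage $k\ge1$ of the \emph{record and replay} scheme has two parts:
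\begin{enumerate}
\item Repeat $n^2$ times: run $b_k$ arcs of duration $h$; then, from the current point $z$, run one arc of duration $\min\{T(z),k\}$ and record that duration.
\item For each of the $n^2$ recorded durations, run $b_k$ arcs of that duration.
\end{enumerate}
This scheme uses $n$, $L$ and the function value test. It uses neither $\mu$ nor the Hessian.

\begin{theorem}\label{T:gen}
Assume \eqref{H}. In any dimension and from every initial point, the record and replay scheme satisfies, for some $c>0$ and all large $t$,
$$\phi(\bm x(t))\le\exp\big(-c\,t^{\,2-\frac1{a+1}}\big).$$
\end{theorem}

\section{The function value restart in the plane}\label{s:plane}

Let $n=d=2$. By Lemmas \ref{L:short} and \ref{L:lin}, the durations $T_k=T(z_k)$ are finite, $z_k\to0$, and $T_k\le K$ for large $k$. Let $y_k$ be the vector $A^{1/2}z_k$ written in the eigenbasis, and set
$$\delta_k=\delta(z_k),\qquad\rho_k=\frac{e_2(z_k)}{e_1(z_k)}\in[0,\infty],\qquad\eps_k=\min\{\rho_k,1/\rho_k\}^{1/2}.$$
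At a restart, $\nabla\phi(z_{k+1})=Az_{k+1}+O(\delta_k\norm{z_{k+1}})$ is orthogonal to the velocity. Lemma \ref{L:lin} i) then gives
\begin{equation}\label{orth}
\inner{y_{k+1}}{\dot U(T_k)y_k}=O\big(\delta_k\norm{y_k}\norm{y_{k+1}}\big).
\end{equation}
The error is proportional to $\norm{y_{k+1}}$. Hence \eqref{orth} controls the new direction, however small the new point is.

\subsection{Ruling out a zigzag}

Put $q=|\dot u_2/\dot u_1|$. Admissibility depends on $z$ only through $\rho=e_2/e_1$. A \emph{model orbit} is a sequence $(\hat\rho_k,\hat T_k)_{k\ge0}$ such that $\hat\rho_k\in(0,\infty)$, $\hat T_k$ is admissible for $\hat\rho_k$, and
$$\hat\rho_k\,\hat\rho_{k+1}\,\dot u_2(\hat T_k)^2=\dot u_1(\hat T_k)^2 .$$
This is what \eqref{orth} says when the error is dropped.

\begin{lemma}\label{L:zig}
There is $r_0$, with $r_0=10$ for $\alpha=3$, such that for $r\ge r_0$ every model orbit has $\inf_k\hat\rho_k=0$. Moreover, $\Theta<1$, and every admissible time for $\rho\in(0,\infty)$ is smaller than $\sigma/\omega_1$.
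\end{lemma}

\begin{proof}
Rescale time so that $\omega_1=1$. Then $-E_z'(t)$ is a positive multiple of $p(t)+\rho\,r\,p(rt)$.

At some $s'\in(j,\sigma)$ we have $u=u'$, and there $p=-\frac12(u^2+u'^2)$. Since $u^2+u'^2$ decreases, $p>p(s')$ on $(s',\infty)$. Thus $p$ attains its minimum over $(0,\infty)$ at some $s_1\in(j,\sigma)$. Put
$$t_1=\frac{s_1}r,\qquad\rho_*=\frac{p(t_1)}{r|p(s_1)|},\qquad\chi=\frac{|u(s_1)|}{u(t_1)}.$$
Fix $0<s_-<j<s_+<\sigma$. We require that
\begin{itemize}
\item[(a)] $t_1<s_-$, $p(t_1)<p(s_-)$ and $\chi<1$;
\item[(b)] $\rho_*\,r\,|p(rs_+)|<|p(s_+)|$;
\item[(c)] $\rho_*\,q<1$ on $[s_-,s_+]$.
\end{itemize}
These conditions hold for large $r$, because $t_1=O(1/r)$, $\rho_*=O(1/r^2)$, $\chi\to|u(s_1)|<1$, and $q=O(r)$ on $[s_-,s_+]$. By \eqref{prod}, $p$ is log-concave on $(0,j)$ and $q$ is decreasing on $(0,\sigma/r)$. Note also that $q(t_1)=1/(\chi\rho_*)$.

Let $T$ be admissible for $\rho$, and put $\rho^+=1/(\rho\,q(T)^2)$.

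\emph{Early restart: $T\le t_1$.} Here $p(T)>0$, so $rT\in(j,s_1]$. The equation $E_z'(T)=0$ gives $\rho\,q(T)=u(T)/|u(rT)|\ge1/\chi$. Together with $q(T)\ge q(t_1)$, this yields
\begin{equation}\label{early}
\rho^+\le\chi^2\rho\qquad\text{and}\qquad\rho\rho^+\le\chi^2\rho_*^2 .
\end{equation}

\emph{Late restart: $T>t_1$.} The inequality $E_z'(t_1)\le0$ says that $\rho\le\rho_*$. By the choice of $s_1$, we then have $p(T)=-\rho\,r\,p(rT)\le p(t_1)$. Log-concavity and (a) show that $p>p(t_1)$ on $(t_1,s_-]$, so $T>s_-$. By (b), $E_z'(s_+)>0$, so $T<s_+$. Now (c) gives
\begin{equation}\label{late}
\rho\le\rho_*\qquad\text{and}\qquad\rho\rho^+>\rho_*^2 .
\end{equation}

In both cases $T<\sigma$, so $\dot u_1(T)\neq0$, and $\rho^+$ is the successor of $\rho$ in a model orbit. If step $k$ is early, then $\hat\rho_{k+1}\le\chi^2\hat\rho_k$. If it is late, then $\hat\rho_{k+1}>\rho_*$, so step $k+1$ is early, and \eqref{early} and \eqref{late} give $\hat\rho_{k+2}\le\chi^2\hat\rho_k$. Therefore $\inf_k\hat\rho_k=0$. Furthermore, $\Theta=q(j)/q(j/r)\le q(j)/q(t_1)<\chi$.

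It remains to check (a)--(c) for $\alpha=3$ and $r\ge10$. In this case
$$u(s)=\frac{2J_1(s)}s,\qquad p(s)=\frac{4J_1(s)J_2(s)}{s^2}\le\frac s4,\qquad q(t)=\Big|\frac{J_2(rt)}{J_2(t)}\Big|,$$
with $j=3.831\ldots$ and $\sigma=5.135\ldots$ We take $s_-=2.5$ and $s_+=4$, and use the tabulated values
$$\begin{array}{c|ccc}
s&2.5&4&4.4\\\hline
J_1(s)&0.4971&-0.0660&-0.2028\\
J_2(s)&0.4461&0.3641&0.2501
\end{array}$$
They give $p(2.5)>0.14$, $p(4)<-0.005$ and $|p(s_1)|\ge|p(4.4)|>0.01$. Hence $t_1<0.514$, $p(t_1)<0.129$ and $\rho_*<129/r^2$. Also $|u(s_1)|\le2/j<0.53$ and $u(t_1)\ge1-t_1^2/8>0.96$. This proves (a).

The bound $J_k(s)^2\le\frac2\pi(s^2-k^2)^{-1/2}$, valid for $s>k\ge\frac12$ \cite[\S13.74]{Watson}, gives $|J_1|,|J_2|\le0.16$ on $[25,\infty)$. Thus $\rho_*r|p(4r)|<0.83/r^3<0.005$, which is (b). Finally, $J_2\ge0.36$ on $[2.5,4]$ by log-concavity. On that interval $\rho_*q<1.29\cdot0.16/0.36<1$, which is (c).
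\end{proof}

\subsection{Proof of Theorem \ref{T:plane}}

Suppose that $\eps_k$ and $\delta_k$ are small. Let $i$ be the dominant mode of $z_k$, and $l$ the other one. By Lemma \ref{L:lin} iii),
\begin{equation}\label{drop}
T_k=\tau_i+O(\eps_k+\delta_k),\qquad\norm{z_{k+1}}\le C(\eps_k+\delta_k)\norm{z_k}.
\end{equation}
Since $\dot u_i(\tau_i)\ne0$, relation \eqref{orth} shows that $l$ is the dominant mode of $z_{k+1}$, and that
\begin{equation}\label{rec}
\eps_{k+1}=\theta_i\eps_k+O(\eps_k^2+\delta_k),\qquad\theta_i=\Big|\frac{\dot u_l(\tau_i)}{\dot u_i(\tau_i)}\Big|,\qquad\theta_1\theta_2=\Theta .
\end{equation}
Assume that $\Theta<1$, and fix $\Theta'\in(\Theta,1)$. There is $\eps_*>0$ such that
\begin{equation}\label{two}
\eps_{k+2}\le\Theta'\eps_k+C\delta_k
\end{equation}
whenever $\eps_k\le\eps_*$ and $\delta_k$ is small. Recall that $\delta_k$ decreases to $0$. If $\eps_k\le\eps_*$ at one index where $\delta_k$ is small enough, then \eqref{two} can be iterated, and $\eps_k\to0$. This applies to the initial points in the local statement.

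For $r\ge r_0$, such an index always exists. Otherwise $\rho_k$ would eventually stay in a compact subset of $(0,\infty)$. A diagonal extraction from the shifts of $(z_k/\norm{z_k},T_k)$, together with Lemma \ref{L:lin} ii) and \eqref{orth}, would produce a model orbit in that compact set. This contradicts Lemma \ref{L:zig}.

In both situations $\eps_k\to0$, and \eqref{drop} proves i). Under \eqref{H}, it follows that $\delta_k=O(\norm{z_k}^\vartheta)$ decays faster than every geometric sequence. By \eqref{two}, we then have $\eps_k+\delta_k=O(\Theta'^{\,k/2})$ for every $\Theta'\in(\Theta,1)$. Multiplying the inequalities in \eqref{drop}, we obtain
$$\ln\phi(z_k)\le\tfrac12k^2\ln\Theta'+O(k).$$
The durations approach $\tau_1$ and $\tau_2$ alternately, so $z_k$ is reached at a time asymptotic to $k(\tau_1+\tau_2)/2$. As $\phi(\bm x(t))$ is nonincreasing, ii) follows.

For iii), the assumption $p(rj)\ne0$ means that $u_1\dot u_1$ and $u_2\dot u_2$ have no common zero in $(0,\sigma/\omega_1)$. By Lemma \ref{L:zig} and $E_z'(T)=0$,
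\begin{equation}\label{nokill}
u_1(T)u_2(T)\ne0\quad\text{whenever $T$ is admissible for some }\rho\in(0,\infty).
\end{equation}
Thus $\eps_k>0$ for all $k$. Moreover $\delta_k=0$, $\theta_i>0$ and $u_l(\tau_i)\neq0$. Now \eqref{rec} gives $\ln\eps_k\sim\frac k2\ln\Theta$, while $\norm{z_{k+1}}\asymp\eps_k\norm{z_k}$. Hence $\ln\phi(z_k)\sim\frac12k^2\ln\Theta$, which proves iii).

Finally, let $\alpha=3$, so that $\Theta=|J_2(rj)J_2(j/r)|/J_2(j)^2$. If $rj<\sigma$, then $\Theta<1$ because $x\mapsto\ln J_2(e^x)$ is strictly concave for $e^x<\sigma$, by \eqref{prod}. The successive maxima of $|J_2|$ decrease, and the first two are below $0.487$ and $0.314$. Since $J_2(j)>0.402$, for $rj\ge\sigma$ we get $\Theta\le0.487\cdot0.314/0.402^2<1$. \qed

\subsection{Proof of Corollary \ref{C:log}}

Put $\eta=1-\lambda$, and use the same notation for the $\lambda$-extended restart. The durations $T_k$ lie in a fixed compact subset of $(0,K]$, and \eqref{id} gives $-\varphi_{z,\lambda}=E_z'+O(\eta\norm z^2)$ on $[0,K]$. As in Lemma \ref{L:lin}, limits of durations as $\eta\to0$ are admissible, and \eqref{drop} holds with $\eta$ in place of $\delta_k$. The right-hand side of \eqref{orth} becomes $O(\eta\norm{y_k}^2)$.

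Call $k$ \emph{good} if $\eps_k\le\eta^{1/3}$. If $\eps_k$ is small but $k$ is not good, then $\norm{y_{k+1}}\asymp\eps_k\norm{y_k}$. So \eqref{orth} and \eqref{rec} hold with $\eta/\eps_k\le\eps_k^2$ in place of $\delta_k$. Hence there is $\eps_*>0$ such that, once $\eps_k\le\eps_*$, the sequence decays geometrically until a good index is reached.

For small $\eta$, compactness and \eqref{nokill} show that $\eps_k\ge\eps_*$ implies $\eps_{k+1}\ge c$. Compactness and Lemma \ref{L:zig} also bound the number of consecutive indices with $\eps_k\ge\eps_*$, uniformly in $\eta$.

It follows that good indices are $O(\ln\frac1\eta)$ apart, and that $\eps_{k+1}\ge c\,\eps_k$ whenever $k$ is not good. The second fact gives $\eps_k\le\eta^{1/6}$ at every index at most $c'\ln\frac1\eta$ steps before a good one. So a fixed positive proportion of the arcs satisfies $\norm{z_{k+1}}\le C\eta^{1/6}\norm{z_k}$, and the other arcs do not increase $\phi$. Since $T_k\le K$, the result follows. \qed

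\section{Volume expansion and the threshold $2m=d$}\label{s:vol}

Let $\phi$ be a nonresonant quadratic with $d\ge2$. One stage of the $m$-fold scheme replaces $e_i$ by $e_i^+=e_iu_i(T)^{2m}$. In the coordinates $\ell_i=\ln e_i$, it is the map
$$\Phi(\ell)_i=\ell_i+2m\ln|u_i(T(\ell))|,$$
defined when $T(\ell)\notin Z$. This map commutes with translations along $\bm 1=(1,\dots,1)$. We let it act on $\R^d/\R\bm1$, where $|\cdot|$ denotes Lebesgue outer measure. Null sets in this space correspond to null sets of initial points.

\begin{lemma}\label{L:vol}
For every set $\mathcal E\subset\R^d/\R\bm1$, we have $|\Phi^{-1}(\mathcal E)|\le\frac N{2m-1}|\mathcal E|$.
\end{lemma}

\begin{proof}
We may assume that $\mathcal E$ is Borel. The function $T$ can be discontinuous, so we work with inverse branches. Put $\psi_i=\dot u_i/(tu_i)$. By \eqref{prod} and the differential equation,
\begin{equation}\label{ric}
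\psi_i(t)=\sum_{k\ge1}\frac2{t^2-j_{\nu,k}^2/\omega_i^2},\qquad-t\dot\psi_i=t^2\psi_i^2+(\alpha+1)\psi_i+\omega_i^2 .
\end{equation}
If $\Phi(\ell)=\ell^+$, then $t=T(\ell)$ is a zero of
$$G(t,\ell^+)=\sum_iw_i\psi_i(t),\qquad w_i=e^{\ell_i^+}u_i(t)^{2-2m}.$$
Since $\tau_d\le T(\ell)\le\bar T$, this zero lies in one of the $N$ components $I$ of $(0,\infty)\setminus Z$ whose left endpoint belongs to $Z\cap(0,\bar T)$.

The first formula in \eqref{ric} shows that $\dot\psi_i<0$. Hence
$$\partial_tG=\sum_iw_i\big(\dot\psi_i-(2m-2)t\psi_i^2\big)<0,$$
and $G$ decreases from $+\infty$ to $-\infty$ on $I$. Its unique zero $t_I(\ell^+)$ is smooth in $\ell^+$, and $\ell=\Psi_I(\ell^+)$, where
$$\Psi_I(\ell^+)_i=\ell_i^+-2m\ln|u_i(t_I(\ell^+))| .$$
At $t=t_I(\ell^+)$, put $X=t^2\sum_iw_i\psi_i^2$ and $V=\sum_iw_i\omega_i^2$. Using \eqref{ric} and $G=0$, which removes the term containing $\alpha$, we find $-t\,\partial_tG=(2m-1)X+V$. Therefore
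$$\frac{\partial t_I}{\partial\ell_i^+}=\frac{t\,w_i\psi_i}{(2m-1)X+V}.$$
The differential of $\Psi_I$ is a rank one perturbation of the identity, so
$$\det D\Psi_I=1-2m\sum_it\psi_i\frac{\partial t_I}{\partial\ell_i^+}=\frac{V-X}{(2m-1)X+V}.$$
Since $D\Psi_I\bm1=\bm1$, the determinant on the quotient is the same.

For an actual preimage we have $w_i=e_iu_i^2$. The differential equation and $E_z'(t)=0$ then give $E_z''(t)=2(X-V)$. This is nonnegative, because $t$ is the first positive zero of $E_z'$. Thus $\Phi^{-1}(\mathcal E)$ is covered by the $N$ sets $\Psi_I(\mathcal E\cap\{V\le X\})$. On $\{V\le X\}$ we have $|\det D\Psi_I|\le\frac1{2m-1}$, and the area formula concludes the proof.
\end{proof}

Write $E=\sum_ie_i$ and $Q=\sum_ie_i^+/E$. We measure how unequal the modes are by
$$S(\ell)=\sum_i\ln(E/e_i).$$
Then $S\ge d\ln d>1$ and $S\ge\max_i\ell_i-\min_i\ell_i$. In particular, $|\{S\le M\}|\le CM^{d-1}$. The next lemma says that a restart rarely comes much closer to annihilating a mode than the ratio $Q$ accounts for.

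\begin{lemma}\label{L:bad}
For small $\eta>0$, the set $\mathcal B_\eta=\{\ell:\prod_i|u_i(T)|\le\eta\,S^{-d}Q\}$ has measure at most $C\eta$.
\end{lemma}

\begin{proof}
Consider the part of $\mathcal B_\eta$ where $M\le S<2M$, and put $\eta'=\eta M^{-d}$. By nonresonance, the zeros of $u_1\cdots u_d$ in $(0,\bar T]$ are simple. So there are $i$ and a zero $\zeta\le\bar T$ of $u_i$ with $|T-\zeta|\le C\eta'Q$. Then $e_i^+\le\frac12QE$, and some $l\ne i$ must satisfy $e_l\ge cQE$. With $c_s=u_s(\zeta)\dot u_s(\zeta)$, we obtain
$$\Big|\sum_sc_se_s\Big|=\tfrac12|E_z'(\zeta)-E_z'(T)|\le C\eta'QE\le C\eta'e_l .$$
By nonresonance, $c_l\ne0$. Once the other coordinates are fixed, this inequality confines $\ell_l$ to an interval of length $C\eta'$. In the chart $\ell_i=0$, the remaining $d-2$ coordinates lie in $[-2M,2M]$. There are finitely many choices of $(i,\zeta,l)$, so this part has measure at most $C\eta'M^{d-2}=C\eta M^{-2}$. It remains to sum over $M=1,2,4,\dots$
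\end{proof}

\begin{proof}[Proof of Theorem \ref{T:quad}]
The set where $\Phi$ is undefined lies in every $\mathcal B_\eta$, so it is null. By Lemma \ref{L:vol}, almost every orbit is defined forever. Let $S_k$, $Q_k$ and $T_k$ be the values at stage $k$, and put $D_k=\ln(1/Q_k)$. The definition of $S$ gives
\begin{equation}\label{S}
S_{k+1}=S_k-dD_k-2m\sum_i\ln|u_i(T_k)| .
\end{equation}
By nonresonance, $\max_i|u_i|\ge c$ on $[0,\bar T]$. Hence $Q\ge c\min_ie_i/E\ge ce^{-S}$, and $|D_k|\le S_k+C$.

Take $\eta_k=(2N)^{-k}$. The two lemmas give $|\Phi^{-k}(\mathcal B_{\eta_k})|\le C2^{-k}$ for large $k$. By the Borel--Cantelli lemma and \eqref{S}, almost every orbit satisfies, for large $k$,
$$S_{k+1}\le S_k+(2m-d)D_k+C(k+\ln S_k).$$
This first shows that $\ln S_k=O(k)$. Summing, we then obtain
\begin{equation}\label{key}
0<S_k\le(2m-d)\ln\frac{\phi(z_0)}{\phi(z_k)}+O(k^2).
\end{equation}

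For i), choose $\gamma'>\gamma$ in the same range. The sets $\Phi^{-k}(\{S\le\gamma'^{\,k}\})$ have measure at most $C\big(\frac N{2m-1}\gamma'^{\,d-1}\big)^k$, which is summable. So almost every orbit has $S_k>\gamma'^{\,k}$ for large $k$, and \eqref{key} gives i). If $2m=d$, then \eqref{key} yields $D_k\le S_k+C=O(k^2)$, which proves ii). If $2m<d$, it yields the first claim in iii).

Finally, let $2m<d$, and suppose that $Q_k\to0$ along an orbit that is defined forever. At stage $k$, normalize $E=1$, let $e_i$ be the largest weight, and put $\eps=1-e_i$. Then $u_i(T_k)\to0$. By nonresonance, $|\dot u_i|$ and all the $|u_l\dot u_l|$ with $l\ne i$ are bounded below at $T_k$. Hence $e_l^+\asymp e_l$ for $l\ne i$, and $\eps\le CQ_k\to0$. The equation
\begin{equation}\label{bal}
e_iu_i\dot u_i=-\sum_{l\ne i}e_lu_l\dot u_l\qquad\text{at }T_k
\end{equation}
gives $|u_i(T_k)|\le C\eps$. Thus $e_i^+=O(\eps^2)$ and $Q_k\asymp\eps$.

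The same reasoning at stage $k+1$ shows that a single mode $l$ carries a fraction of $\sum_se_s^+$ that tends to $1$. Necessarily $l\ne i$, and so $e_l\sim\eps$. There is then no cancellation in \eqref{bal}, and $|u_i(T_k)|\asymp Q_k$. Now \eqref{S} reads $S_{k+1}=S_k-(d-2m)D_k+O(1)$, with $D_k\to\infty$. This contradicts $S_k>0$.
\end{proof}

\begin{remark}
Replacing $u_i$ by $1-\omega_i^2t^2$ turns the $m$-fold scheme into cyclic steepest descent, with step length $T^2$. In that case $N=d-1$ and nonresonance holds for every spectrum. Moreover $-\dot\psi_i=t\psi_i^2$, so Lemma \ref{L:vol} holds with $V=0$. The rest of the proof needs the $u_i$ to be bounded on $[0,\bar T]$, but not by $1$. Hence cyclic steepest descent converges doubly exponentially from almost every point if and only if $2m>d$, which is the threshold proposed in \cite{DF}.
\end{remark}

\section{General objectives in any dimension}\label{s:gen}

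In the record and replay scheme, the short arcs separate the modes, a function value restart locates the zero $\tau_i$ of the dominant one, and the replay removes that mode.

\begin{proof}[Proof of Theorem \ref{T:gen}]
Let $z_k$ be the point where stage $k$ starts, and put $R_k=-\ln\norm{z_k}$. No arc ends above its initial value, and every arc of duration $h$ contracts $\phi$ by $Q_0$. Hence $R_k/b_k\to\infty$. For large $k$, all durations are at most $K$, the cap at $k$ is inactive, and stage $k$ lasts $O(b_k)$.

Since $h<\tau_d$, the numbers $u_i(h)$ are positive and distinct. Choose $\Delta>0$ with $|\ln u_i(h)-\ln u_l(h)|\ge\Delta$ for $i\ne l$, and put
$$\eta=\frac\Delta{8n^2},\qquad\eps=\frac13\min\{\eta,\vartheta\},\qquad\Lambda=\min\{b_k^2,R_k\}.$$
Note that $\Lambda/b_k\to\infty$. We claim that, for large $k$,
\begin{equation}\label{claim}
\norm{z_{k+d}}\le e^{-\eps\Lambda}\norm{z_k}.
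\end{equation}

Consider the stages $k,\dots,k+d-1$. Let $\tilde{\bm x}$ be the restarted trajectory of $\frac12\inner{Ax}x$ that starts at $z_k$ and uses the same durations as $\bm x$. There are $O(b_k)$ arcs, and $\norm{U(t)}\le1$. By Lemma \ref{L:lin} i) and \eqref{H}, at every restart
\begin{equation}\label{shadow}
\norm{\bm x-\tilde{\bm x}}\le Cb_k\norm{z_k}^{1+\vartheta}\le e^{-2\eps\Lambda}\norm{z_k}.
\end{equation}
Say that one of these stages \emph{catches} mode $i$ if it records a duration $T$ with $|u_i(T)|\le e^{-\eta b_k}$. From the end of that stage on, the replay ensures that
\begin{equation}\label{caught}
\norm{P_i\tilde{\bm x}}\le e^{-\eta b_k^2}\norm{z_k}\le e^{-2\eps\Lambda}\norm{z_k}.
\end{equation}

Suppose that \eqref{claim} fails. Then every restart point in these stages has norm at least $\sqrt{\mu/L}\,e^{-\eps\Lambda}\norm{z_k}$. By \eqref{shadow} and \eqref{caught}, some mode is never caught. So one of the $d$ stages catches no new mode. Let $b\ge b_k$ be its number of consecutive short arcs.

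Consider the modes not yet caught for which $P_i\tilde{\bm x}\neq0$. At the start of the $s$-th recorded arc of that stage,
$$\ln\norm{P_i\tilde{\bm x}}=c_i+s\,b\ln u_i(h)+\xi_{i,s},\qquad-\tfrac18\Delta b\le\xi_{i,s}\le0,$$
where $c_i$ does not depend on $s$, and $\xi_{i,s}$ accounts for the previous recorded arcs. For each pair of modes, the affine parts differ by less than $\Delta b/2$ for at most one value of $s$. There are fewer than $n^2$ pairs. So for some $s\le n^2$, one of these modes, say $i$, exceeds all the others by a factor $e^{\Delta b/4}$.

By \eqref{shadow} and \eqref{caught}, the corresponding point $z$ of the true trajectory satisfies
$$\norm{z-P_iz}\le C\big(e^{-\Delta b/4}+e^{-\eps\Lambda}\big)\norm z,\qquad\delta(z)\le Ce^{-\vartheta R_k}.$$
Lemma \ref{L:lin} iii) gives $|u_i(T(z))|\le Ce^{-\Delta b_k/4}\le e^{-\eta b_k}$. Thus the stage catches mode $i$, a contradiction. This proves \eqref{claim}.

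We have shown that $R_{k+d}\ge R_k+\eps\min\{k^{2a},R_k\}$ for large $k$. Along a progression of step $d$, the sequence $R_k$ grows geometrically until it exceeds $k^{2a}$, and then stays above $k^{2a}$. Consequently $R_k\ge ck^{2a+1}$ for large $k$. During stage $k$ we have $t\le Ck^{a+1}$ and $\phi(\bm x(t))\le\phi(z_k)\le\frac L2e^{-2R_k}$, which gives the stated rate.
\end{proof}

\section{Conclusion}\label{s:conc}

The gain from delaying the restart need not level off. In the plane, the linear exponent of the extended speed restart can diverge like $\ln\frac1{1-\lambda}$, and the function value restart then converges like $e^{-ct^2}$. In higher dimension, superlinear convergence is recovered by reusing restarting times.

Several questions remain. For $\alpha=3$ and condition numbers below $100$, Theorem \ref{T:plane} covers only initial points near the eigendirections. For $2m<d$, we expect exactly linear convergence from almost every point, but have proved only the weaker statement in Theorem \ref{T:quad} iii). For spectra that are not narrow, the range $d<2m\le N+1$ is undecided. Finally, our rates are asymptotic, their constants depend on the spectrum, and they rely on locating the restart exactly. We make no claim for discretizations with a fixed step. It would be interesting to know how much of the effect survives when the last step of each arc is interpolated.

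\end{document}
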